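# Asymptotic normality in pairwise comparison models with arbitrarily imbalanced data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference in general pairwise comparison models when the number $n$ of subjects grows and the data are imbalanced. For bounded scores and random comparison graphs with edge probabilities in $[p_n,q_n]$, Han, Tang and Xu proved that the maximum likelihood estimator is asymptotically normal if $(q_n/p_n)^{10}(\log n)^8=o(np_n)$. Under their model assumptions, we weaken this to $q_n/p_n+\log n=o(np_n)$ and show that the restriction on $q_n/p_n$ is sharp. We then remove that restriction by solving the likelihood equations with random complex weights and averaging the solutions. In analytic models, this estimator is asymptotically normal with the Cramér–Rao variance for every contrast, on every connected graph whose edges have effective resistance at most $c/\log n$. Neither balanced degrees nor a spectral gap is required.

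## 1 Introduction

Rankings in sports, psychometrics and the evaluation of language models are often built from comparisons of two subjects at a time. The models of Thurstone (1927) and Bradley and Terry (1952) explain each outcome by a difference of latent scores, and their extensions accommodate ties, ordinal scales and continuous outcomes. In practice some subjects are compared far more often than others, so confidence intervals need to tolerate imbalance.

Most of the theory concerns the maximum likelihood estimator (MLE) in the Bradley–Terry (BT) model. Its asymptotic normality was proved for complete graphs by Simons and Yao (1999), and for increasingly sparse Erdős–Rényi graphs by Han et al. (2020) and Gao et al. (2023). For general graphs, Yang and Ma (2026) bound the entrywise error through the spectral gap $\lambda_2$ of the graph Laplacian. Han, Luo and Xu (2026) prove normality of an estimated score difference when $\lambda_2\gg(\log n)^2$ and $\lambda_2^2R_{ij}\gg(\log n)^4$, where $R_{ij}$ is the effective resistance of the pair.

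Beyond the BT model, the closest result is Theorem 1 of Han, Tang and Xu (2024), hereafter HTX. It covers a broad log-concave class, but allows the imbalance $q_n/p_n$ to grow only like $(np_n)^{1/10}$, up to logarithms. Simulations of Han and Xu (2025) suggest that normality can fail under severe imbalance. We determine when it fails and show how to restore it.

- **The threshold for the MLE.** We prove the conclusion of HTX with their graph factor $(q_n/p_n)^{10}(\log n)^8$ replaced by $q_n/p_n+\log n$, keeping their dependence on the model constants. A matching counterexample shows that $q_n/p_n=o(np_n)$ cannot be weakened.
- **Inference past the threshold.** For analytic models, which include all six examples of HTX, we construct an estimator that is efficient for all contrasts under a condition on edge resistances alone. On random graphs it satisfies the conclusion of HTX whenever $np_n\ge C\log n$, whatever $q_n$ is.

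| Results | Models | Estimator | Condition on the graph |
|---|---|---|---|
| Gao et al. (2023) | BT | MLE | $q_n=p_n$, $np_n\ge\mathrm{polylog}(n)$ |
| HTX | general | MLE | $(q_n/p_n)^{10}(\log n)^8\ll np_n$ |
| Han, Luo and Xu (2026) | BT | MLE | $\lambda_2\gg(\log n)^2$, $\lambda_2^2R_{ij}\gg(\log n)^4$ |
| Theorem 1 | general | MLE | $q_n/p_n+\log n\ll np_n$ |
| Corollary 1 | analytic | complex weights | $np_n\ge C\log n$, any $q_n$ |
| Theorem 3 | analytic | complex weights | edge resistances $\le c/\log n$ |

*Table 1. Conditions for asymptotic normality with bounded scores.*

The obstruction for the MLE is an incidental parameter bias (Neyman and Scott, 1948). Corrections for such biases in other models include the jackknife (Hughes, 2022), higher-order orthogonalization (Bonhomme et al., 2024) and approximate operator inversion (Beyhum et al., 2026). Our estimator draws on randomly weighted estimating equations (Chatterjee and Bose, 2005) and on the use of complex noise to cancel measurement error bias (Novick and Stefanski, 2002). Its analysis adapts the operator method of Mingo and Speicher (2012).

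Section 2 describes the models, Section 3 states the results, and Section 4 gives examples. Sections 5 and 6 prove Theorems 1 and 3. Section 7 discusses limitations, and the appendices contain the remaining proofs.

## 2 General pairwise comparison models

Let $\mathcal G=([n],\mathcal E)$ be a simple graph, and let $u^*\in\mathbb R^n$ be the score vector, with $\mathbf 1^\top u^*=0$. For a pair $e=(j,k)$ with $j<k$, put $b_e=\mathbf e_j-\mathbf e_k$ and $A_e=1\{e\in\mathcal E\}$. For a vector $v$ indexed by subjects, write $v_e=v_j-v_k$.

The outcomes $X_e\sim f(\cdot\,;u_e^*)$ are independent of each other and of $\mathcal G$, and $X_e$ is observed when $A_e=1$. The function $f$ does not depend on $n$ and is valid in the sense of Han, Xu and Chen (2023).

**Definition 1 (Valid parameterization).** Let $\mathbb A=-\mathbb A\subseteq\mathbb R$. A positive function $f$ on $\mathbb A\times\mathbb R$ is valid if:

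1. each $f(\cdot\,;y)$ is a density or mass function;
2. $f(x;y)=f(-x;-y)$;
3. $f(x;\cdot)$ decreases to zero for $x<0$;
4. each $f(x;\cdot)$ is bounded and strictly log-concave.

**Definition 2 (Random graphs).** We write $\mathcal G\sim\mathsf G(n,p_n,q_n)$ if the $A_e$ are independent with means $p_e\in[p_n,q_n]$. The expected degree of $i$ is denoted by $d_i$.

For weights $w=(w_e)$, let $L[w]=\sum_ew_eb_eb_e^\top$, and put $L_{\mathcal G}=L[A]$. Products of weights are taken pair by pair. We write $L^\dagger$ for the pseudoinverse and $\|v\|_L^2=v^{\mathsf H}Lv$, where $\mathsf H$ is the conjugate transpose.

## 3 Main results

The MLE $\widehat u$ maximizes $\sum_{e\in\mathcal E}\log f(X_e;u_e)$ subject to $\mathbf 1^\top u=0$. Let $g=\partial_y\log f$, and let primes denote derivatives in $y$. The first two assumptions are Assumptions 2–4 of HTX, with $M_n=\max_{i,j}|u_i^*-u_j^*|$.

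**Assumption 1.** With $X_y\sim f(\cdot\,;y)$, the subgaussian norm $c_{n,2}=\sup_{|y|\le M_n}\|g(X_y;y)\|_{\psi_2}$ is finite.

**Assumption 2.** For $x\in\mathbb A$ and $|y|\le M_n+1$,
$$0<c_{n,3}\le-g'(x;y)\le c_{n,4},\qquad |g''(x;y)|\le c_{n,5}.$$

Differentiation under the integral gives $\mathbb Eg(X_y;y)=0$ and $I(y):=\mathbb Eg(X_y;y)^2=-\mathbb Eg'(X_y;y)$. Put $I_e=I(u^*_e)$ and
$$S=\sum_eA_eg(X_e;u_e^*)b_e,\qquad \rho_i(u)=\Big\{\sum_{e\ni i}A_eI(u_e)\Big\}^{-1},\qquad\rho_i=\rho_i(u^*).$$
The model constants enter through the same factor as in HTX,
$$B_n=\max\Big\{\frac{c_{n,2}^2c_{n,4}^{5/2}c_{n,5}}{c_{n,3}^5},\ \frac{c_{n,2}c_{n,4}^{11/2}}{c_{n,3}^6}\Big\}.$$

**Theorem 1 (Asymptotic normality of the MLE).** *Let $\mathcal G\sim\mathsf G(n,p_n,q_n)$. Suppose that Assumptions 1–2 hold and $B_n^2\log n/(np_n)\to0$. Then $\widehat u$ exists uniquely with probability tending to one. There is a deterministic $m\in\mathbb R^n$ such that, for $i$ in any fixed finite set, the variables*
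$$\rho_i^{-1/2}(\widehat u_i-u_i^*-m_i)$$
*converge jointly to independent standard normals, and $\rho_i^{-1/2}m_i=O_p\{B_nd_i^{1/2}/(np_n)\}$. In particular, the convergence holds with $m=0$ if*
$$B_n^2\,\frac{q_n/p_n+\log n}{np_n}\to0.\tag{3.1}$$

HTX assume $B_n^2(q_n/p_n)^{10}(\log n)^8/(np_n)\to0$, which implies (3.1). Theorem 1 therefore contains their theorem, including the case of growing $M_n$.

To show sharpness we use the bias coefficient of Cox and Snell (1968),
$$\beta(y)=\mathbb E\{g(X_y;y)g'(X_y;y)+\tfrac12g''(X_y;y)\}.$$

**Theorem 2 (Sharpness).** *Suppose that $\mathbb A$ is finite, $g'<0$, $g''$ is continuous in $y$, and $\beta(y_0)\ne0$. Let $p_n\le q_n$ and $np_n/\log n\to\infty$. Take $u_1^*-u_j^*=y_0$ for all $j>1$. Let $p_e=q_n$ for pairs containing subject 1, and $p_e=p_n$ otherwise. Then*
$$\rho_1^{-1/2}(\widehat u_1-u_1^*)\to\mathcal N(0,1)\quad\text{if and only if}\quad q_n/p_n=o(np_n).$$

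Here subject 1 has standard error of order $(nq_n)^{-1/2}$, but inherits a bias of order $(np_n)^{-1}$ from its opponents. Removing this bias to all orders uses more smoothness.

**Assumption 3.** There are known constants $M$ and $K\ge1$ such that $|u_e^*|\le M$ for all $e\in\mathcal E$ and, for $x\in\mathbb A$, $|y|\le M+1$ and $k\ge1$,
$$-g'(x;y)\ge1/K,\qquad|g^{(k)}(x;y)|\le K^kk!,\qquad\|g(X_y;y)\|_{\psi_2}\le K.$$

Under this assumption, $g(x;\cdot)$ extends holomorphically to the $1/K$-neighbourhood of $[-M-1,M+1]$. Put $\eta=1/(300K^3)$ and
$$\mathcal U=\{u\in\mathbb C^n:\ \mathbf 1^\top u=0,\ |\mathrm{Re}\,u_e|\le M+1,\ |\mathrm{Im}\,u_e|\le\eta\ \text{ for all }e\in\mathcal E\}.$$

Independently of the data, draw independent weights $\omega_e=2\exp(\mathrm i\theta_e)$, where $\theta_e$ has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. They satisfy
$$\mathbb E\omega_e=1,\qquad\mathbb E\omega_e^k=0\quad\text{for every }k\ge2.\tag{3.2}$$
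Let $\widehat u(\omega)$ be the root in $\mathcal U$ of
$$\Psi(u)=\sum_{e\in\mathcal E}\omega_e\,g(X_e;u_e)\,b_e$$
if there is exactly one, and zero otherwise. Our estimator averages over the weights:
$$\widetilde u=\mathbb E_\omega\,\mathrm{Re}\,\widehat u(\omega).$$
In a Taylor expansion of the MLE, only terms that use some comparison at least twice can have nonzero mean. Property (3.2) cancels these terms.

**Theorem 3 (Efficiency on general graphs).** *Let $\mathcal G$ be a fixed connected graph and let Assumption 3 hold. Let $\mathcal I=L[AI]$ be the Fisher information, and let $R=\max_{e\in\mathcal E}b_e^\top L_{\mathcal G}^\dagger b_e$. There are $c,C>0$, depending only on $K$ and $M$, such that $R\log n\le c$ implies $\|\mathbb E\widetilde u-u^*\|_2\le n^{-10}$ and*
$$\mathbb E\{a^\top(\widetilde u-u^*-\mathcal I^\dagger S)\}^2\le CR\;a^\top\mathcal I^\dagger a\qquad\text{for all }a\in\mathbb R^n.\tag{3.3}$$
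*Consequently, along any sequence of such graphs with $n\to\infty$ and any vectors $a\notin\mathrm{span}(\mathbf 1)$,*
$$\frac{a^\top(\widetilde u-u^*)}{(a^\top\mathcal I^\dagger a)^{1/2}}\to\mathcal N(0,1),$$
*and the second moment of this ratio tends to one.*

**Corollary 1 (Arbitrary imbalance).** *Let $\mathcal G\sim\mathsf G(n,p_n,q_n)$, and let Assumption 3 hold with $M_n\le M$. There is $C=C(K,M)$ such that, if $np_n\ge C\log n$, then for any $q_n\le1$ and $i$ in any fixed finite set, the variables $\rho_i^{-1/2}(\widetilde u_i-u_i^*)$ converge jointly to independent standard normals. The interval $\widetilde u_i\pm z_{\alpha/2}\,\rho_i(\widetilde u)^{1/2}$ has asymptotic coverage $1-\alpha$.*

The condition on $p_n$ has the order of the connectivity threshold, below which $u^*$ need not be identifiable.

## 4 Examples

**Example 1 (BT and Thurstone–Mosteller models).** Here $f(1;y)=F(y)=1-f(-1;y)$, with $F$ the logistic or normal distribution function. By compactness, Assumption 3 holds for bounded scores whenever $\mathbb A$ is finite, $f(x;\cdot)$ is real analytic and $g'<0$. This covers both models. A direct calculation gives
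$$\beta=-\frac{F'F''}{2F(1-F)},$$
which is nonzero for $y\ne0$. All three theorems apply.

**Example 2 (Ordinal and cardinal models).** The Rao–Kupper, Davidson and four-outcome cumulative logit models of HTX satisfy the same criterion. In the paired cardinal model, $g(x;y)$ is a positive multiple of $x-y$ and is Gaussian, so Assumption 3 is immediate.

**Example 3 (Comparisons with locality).** Join $i$ and $j$ when $0<|i-j|\le W$, where $W<n$. Every edge lies in a clique on $W+1$ vertices, so $R\le2/(W+1)$. Theorem 3 applies once $W\ge C\log n$, although $\lambda_2=O(W^3/n^2)$ may tend to zero. Only differences across edges must be bounded, so $M_n$ may be of order $n/W$.

## 5 Proof of Theorem 1

We control fluctuations by resampling one pair at a time, and control the mean through a Laplacian equation.

Let $Z$ be a square-integrable function of independent variables indexed by $e$. Let $Z^e$ be its value when variable $e$ is resampled, and let $\check{\mathbb E}$ integrate over the new copy. With $V=\sum_e\check{\mathbb E}(Z^e-Z)^2$,
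$$\mathrm{Var}\,Z\le\mathbb EV,\qquad\mathbb E\exp\{t(Z-\mathbb EZ)\}\le\mathbb E\exp(2t^2V)\quad(t\in\mathbb R).\tag{5.1}$$
These are the Efron–Stein inequality and its exponential form (Boucheron et al., 2003, Theorem 2, with $\theta=1/(2|t|)$).

The first lemma is the matrix Bernstein inequality (Tropp, 2012, Theorem 6.2) for rank-one summands.

**Lemma 1.** *Let $L=L[w]$ be the Laplacian of a connected weighted graph, with $b_e^\top L^\dagger b_e\le R$ whenever $w_e>0$. Let $Y_e$ be independent and real, with $\mathbb E|Y_e|^k\le w_ek!s^k$ for $k\ge1$. Then*
$$\mathbb P\big(\|L^{\dagger/2}L[Y-\mathbb EY]L^{\dagger/2}\|>st\big)\le2n\exp\{-c\min(t,t^2)/R\}.$$

**Lemma 2.** *Let $0\le\pi_e\le1$, $\lambda_2(L[\pi])\ge\lambda\ge1$ and $\pi_e\le w_e\le\kappa\pi_e$. Write $L=L[w]$ and $D_j=L_{jj}$.*

*(a) $\|L^\dagger\mathbf e_j-\mathbf e_j/D_j\|_L^2\le\kappa/(\lambda D_j)$.*

*(b) If $|r_e|\le b_e^\top L[\pi]^\dagger b_e$ for all $e$, then $\|L^\dagger\sum_e\pi_er_eb_e\|_\infty\le C\kappa(\log n)/\lambda$. If moreover every $\pi_e\ge\lambda/n$, the factor $\log n$ can be omitted.*

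Estimates like (a) appear in Jochmans and Weidner (2019) and in Han, Luo and Xu (2026). The latter paper also has a voltage bound close to the logarithmic form of (b), and localizes through a surrogate likelihood, as we do next. The sharp threshold comes from the form of (b) without the logarithm.

**Normalization and surrogate scores.** Put $\lambda=np_n$ and $\bar L=L[p]$, so that $\lambda_2(\bar L)\ge\lambda$. Rescale the parameter by $c_{n,3}^{1/2}$, which leaves standardized errors unchanged. In the new scale, let $g_e(t)=g(X_e;u_e^*+t)$ and $\xi_e=g_e(0)$. Then
$$\|\xi_e\|_{\psi_2}\le\sigma:=\frac{c_{n,2}}{c_{n,3}^{1/2}},\qquad1\le-g_e'\le\kappa:=\frac{c_{n,4}}{c_{n,3}},\qquad|g_e''|\le\nu:=\frac{c_{n,5}}{c_{n,3}^{3/2}}$$
for $|t|\le c_{n,3}^{1/2}$. Since $f$ is fixed, $c_{n,4}$ is bounded away from zero. This range therefore contains $|t|\le r_0:=c/\kappa$ for a constant $c\le1$.

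We have $\sigma\ge1$ because $\mathbb E\xi_e^2\ge1$. Also $B_n=\max(\sigma^2\kappa^{5/2}\nu,\sigma\kappa^{11/2})$. With $\bar\nu=\nu+C\kappa^2$,
$$\kappa^{3/2}\sigma\bar\nu+\kappa^{1/2}\sigma(\sigma\nu+\kappa)\le CB_n=o\{(\lambda/\log n)^{1/2}\}.\tag{5.2}$$
All smallness claims below follow from (5.2).

Choose $T=C\sigma(\log n)^{1/2}$ so that $\mathbb P(|\xi_e|>T)\le n^{-100}$. Choose a smooth $\chi$ with $\chi(t)=t$ for $|t|\le r_0/2$, $|\chi|\le r_0$, $0\le\chi'\le1$ and $|\chi''|\le C/r_0$. Define
$$\psi_e(t)=\xi_e1\{|\xi_e|\le T\}+g_e(\chi(t))-g_e(0)-\{t-\chi(t)\}.$$
On all of $\mathbb R$,
$$1\le-\psi_e'\le\kappa,\qquad|\psi_e''|\le\bar\nu,\qquad|\psi_e(t)+t|\le\min(|\xi_e|,T)+1.\tag{5.3}$$
For connected $\mathcal G$, strong concavity gives a unique $h\perp\mathbf 1$ with
$$\sum_eA_e\psi_e(h_e)b_e=0.\tag{5.4}$$

**Lemma 3.** *Fix data with $\lambda_2(L_{\mathcal G})\ge\lambda/2$, and let $H$ be the Laplacian with weights $-A_e\psi_e'(h_e)$. For each pair $e$, let $\gamma_e$ be random with $|\gamma_e|\le4T$, and suppose $L[\check{\mathbb E}\gamma^2]\preceq\Gamma L_{\mathcal G}$. Let $h+\delta^e\perp\mathbf 1$ solve (5.4) with $\gamma_eb_e$ added to its left side.*

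*Then $\delta^e=\gamma_e\widetilde H^\dagger b_e$, where $\widetilde H\succeq L_{\mathcal G}$ is the Laplacian of negative secant slopes between $h$ and $h+\delta^e$. For large $n$, every $a$ and $v=a^\top L_{\mathcal G}^\dagger a$,*
$$\sum_e\check{\mathbb E}(a^\top\delta^e)^2\le4\Gamma v,\qquad\sum_e\check{\mathbb E}\{a^\top(\delta^e-\gamma_eH^\dagger b_e)\}^2\le C(\bar\nu T/\lambda)^2\,\Gamma v.$$

If the data of pair $e$ are resampled, the new solution $h^e$ equals $h+\delta^e$ with
$$\gamma_e=\check A_e\check\psi_e(h^e_e)-A_e\psi_e(h_e^e),\tag{5.5}$$
where checks mark the new data.

**Step 1: localization.** By Lemma 1, $\bar L/2\preceq L_{\mathcal G}\preceq2\bar L$ with probability at least $1-n^{-100}$. In this step we condition on such a graph and resample outcomes only.

By (5.3), $|\gamma_e|\le A_e\min(|\xi_e|+|\check\xi_e|+2,\,4T)$. Lemma 3 thus applies with
$$\Gamma=C\sigma^2+C\|L_{\mathcal G}^{\dagger/2}L[A\xi^2]L_{\mathcal G}^{\dagger/2}\|.$$
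Lemma 1 gives $\mathbb P(\Gamma>C\sigma^2t)\le2n\exp(-c\lambda t)$ for $t\ge1$. Hence $\log\mathbb E\exp(s\Gamma)\le Cs\sigma^2$ at $s=c\lambda/\sigma^2$, and by Jensen's inequality for all smaller $s>0$. Now (5.1) yields
$$\mathrm{Var}\,h_e\le C\sigma^2b_e^\top L_{\mathcal G}^\dagger b_e,\qquad\log\mathbb E\exp\{t(h_i-\mathbb Eh_i)\}\le Ct^2\sigma^2/\lambda\quad(|t|\le c\lambda/\sigma).\tag{5.6}$$

To bound the mean, let $\bar\psi_e(t)=\mathbb E\psi_e(t)$. The vector $h^e$ has the law of $h$ and is independent of $X_e$. Moreover, $|h_e^e-h_e|\le|\gamma_e|\,b_e^\top L_{\mathcal G}^\dagger b_e$. Expanding $\bar\psi_e$ about $\mathbb Eh_e$, we obtain
$$\mathbb E\psi_e(h_e)=\mathbb E\bar\psi_e(h_e)+O(\kappa\sigma\,b_e^\top L_{\mathcal G}^\dagger b_e)=-w_e\mathbb Eh_e+O(\bar\nu\sigma^2\,b_e^\top L_{\mathcal G}^\dagger b_e)\tag{5.7}$$
for some $w_e\in[1,\kappa]$. Here we used $|\bar\psi_e(0)|\le\sigma n^{-50}$ and $b_e^\top L_{\mathcal G}^\dagger b_e\ge2/n$.

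Take expectations in (5.4) and apply Lemma 2(b) with $\pi=A$. This gives
$$\|\mathbb Eh\|_\infty\le C\kappa\bar\nu\sigma^2(\log n)/\lambda=o\{\sigma(\log n/\lambda)^{1/2}\}.$$
Using (5.6) with $t=\pm(\lambda\log n)^{1/2}/\sigma$, we conclude that, with probability $1-O(n^{-90})$,
$$\|h\|_\infty\le\epsilon:=C\sigma(\log n/\lambda)^{1/2}=o(r_0).$$

**Step 2: linearization.** From now on, the graph is random as well. Put $\mathcal J=L[pI]=\mathrm{Cov}(S)$ and $\vartheta=C(\sigma\nu+\kappa)(\log n/\lambda)^{1/2}$. Let $\Omega$ be the event on which:

- $\bar L/2\preceq L_{\mathcal G}\preceq2\bar L$ and $L[A\xi^2]\preceq C\sigma^2\bar L$;
- $\|h\|_\infty\le\epsilon$ and $\max_e|\xi_e|\le T$;
- every Laplacian with weights $-A_e\psi_e'(t_e)$, $|t_e|\le2\epsilon$, lies between $\mathcal J-\vartheta\bar L$ and $\mathcal J+\vartheta\bar L$.

Step 1 and Lemma 1 give $\mathbb P(\Omega^c)=O(n^{-90})$. For the third item, apply Lemma 1 at $t_e=0$ and use $|g_e''|\le\nu$. On $\Omega$, the vector $u^*+h$ solves the likelihood equations, so it is the unique MLE.

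Redefine $h=0$ outside $\Omega$, and set $m=\mathbb Eh$. We now resample $(A_e,X_e)$ together. The cases in which the old or new data lie outside $\Omega$ contribute negligibly to all expectations below. This follows from Cauchy–Schwarz, since $\|h\|_\infty\le1$ and $\sigma,\kappa,\bar\nu\le n^{1/2}$. In those cases we put $\gamma_e=0$.

In the remaining cases, (5.5) gives
$$|\gamma_e-\gamma_e^0|\le2\kappa\epsilon(A_e+\check A_e),\qquad\gamma_e^0:=\check A_e\check\xi_e-A_e\xi_e,$$
and Lemma 3 applies with $\Gamma=C\sigma^2$. For $a\perp\mathbf 1$, the increment of $a^\top(h-\mathcal J^\dagger S)$ is
$$a^\top(\delta^e-\gamma_eH^\dagger b_e)+\gamma_ea^\top(H^\dagger-\mathcal J^\dagger)b_e+(\gamma_e-\gamma_e^0)a^\top\mathcal J^\dagger b_e.$$
Bound the first term by Lemma 3, and the second using $H^\dagger-\mathcal J^\dagger=H^\dagger(\mathcal J-H)\mathcal J^\dagger$. The expected squared increments then sum to at most
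$$C\{\sigma^2(\bar\nu T/\lambda)^2+\sigma^2\vartheta^2+\kappa^2\epsilon^2\}\,a^\top\bar L^\dagger a.$$
The expression in braces is $o(1/\kappa)$ by (5.2), and $\bar L^\dagger\preceq\kappa\mathcal J^\dagger$. Hence, uniformly in $a$,
$$\mathrm{Var}\{a^\top(h-\mathcal J^\dagger S)\}=o(1)\,a^\top\mathcal J^\dagger a.\tag{5.8}$$
Neither side changes when a multiple of $\mathbf 1$ is added to $a$.

**Step 3: the centre.** Let $R_e=b_e^\top\bar L^\dagger b_e$. By (5.8), $\mathrm{Var}\,h_e\le2R_e$. Since $h^e$ is now independent of $(A_e,X_e)$, the calculation in (5.7) gives
$$\mathbb E\{A_e\psi_e(h_e)1_\Omega\}=p_e\big[-w_em_e+O\{(\bar\nu+\kappa\sigma)R_e\}\big],\qquad w_e\in[1,\kappa].$$
Multiply by $b_e$ and sum over $e$. The left side vanishes by (5.4). Every $p_e$ is at least $\lambda/n$, so Lemma 2(b) applies without the logarithm:
$$\|m\|_\infty\le C\kappa(\bar\nu+\kappa\sigma)/\lambda\le CB_n\kappa^{-1/2}/\lambda.\tag{5.9}$$

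**Step 4: the limit.** Let $D_i=\mathcal J_{ii}$, so that $\lambda/2\le D_i\le\kappa d_i$. By (5.8) and Lemma 2(a),
$$D_i^{1/2}(h_i-m_i)=D_i^{-1/2}S_i+o_p(1).$$
The variables $D_i^{-1/2}S_i$ have unit variances and covariances $O(\kappa/\lambda)=o(1)$. Lindeberg's condition holds for their linear combinations because $T=o(\lambda^{1/2})$. They therefore converge to independent standard normals.

Finally, $\rho_i^{-1}$ has mean $D_i$ and variance at most $\kappa D_i$, so $\rho_iD_i\to1$ in probability. Together with (5.9) and $d_i\le nq_n$, this proves the theorem. ∎

## 6 Proof of Theorem 3

Constants now depend only on $K$ and $M$, the index $e$ runs over $\mathcal E$, and $L=L_{\mathcal G}$. For $v\perp\mathbf 1$ we have $|v_e|\le R^{1/2}\|v\|_L$ and, by connectivity, $\|v\|_2\le n\|v\|_L$. Also $\|L\|\le n$, so $R\ge2/n$. Taking $c$ small thus forces $n$ to be large.

Put
$$g_{e,k}=g^{(k)}(X_e;u_e^*)/k!,\qquad\mu_{e,k}=\mathbb Eg_{e,k},\qquad\zeta_{e,k}=\omega_eg_{e,k}-\mu_{e,k}.$$
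Then $\mu_{e,0}=0$, $\mu_{e,1}=-I_e$ and $\mathbb E\zeta_{e,k}=0$. Define
$$\Psi_z(h)=\sum_eb_e\sum_{k\ge0}(\mu_{e,k}+z\zeta_{e,k})h_e^k,$$
so that $\Psi_1(h)=\Psi(u^*+h)$. For $h\perp\mathbf 1$, the equation $\Psi_z(h)=0$ reads
$$h=\mathcal I^\dagger\sum_eb_e\Big\{\sum_{k\ge2}\mu_{e,k}h_e^k+z\sum_{k\ge0}\zeta_{e,k}h_e^k\Big\}.\tag{6.1}$$
It has a unique formal solution $\sum_{j\ge1}z^jh^{(j)}$, whose first coefficient is $h^{(1)}=\mathcal I^\dagger\sum_e\omega_eg_{e,0}b_e$. We do not need this series to converge.

The next lemma is the main estimate. The one after it identifies the root.

**Lemma 4.** *We have $\mathbb Eh^{(j)}=0$ for all $j$. If $a\in\mathbb R^n$, $r\ge2$ is even, $N=rj$ and $NR\le1$, then*
$$\mathbb E|a^\top h^{(j)}|^r\le(a^\top\mathcal I^\dagger a/R)^{r/2}\,(CNR)^{N/2}.$$

**Lemma 5.** *If $c$ is small enough, then with probability at least $1-n^{-100}$,*
$$-\mathrm{Re}\,(u-u')^{\mathsf H}\{\Psi(u)-\Psi(u')\}\ge\|u-u'\|_L^2/(2K)$$
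*for all $u,u'\in\mathcal U$ with $\max_e|u'_e-u_e^*|\le\eta$.*

**Step 1: an approximate root.** Let $J=\lceil\log n\rceil$, and let $\varepsilon\le\eta/4$ be a small constant. For each $j\le J$, choose an even $r$ with $4J\le N=rj\le6J$. If $c$ is small enough, Lemma 4 gives $\mathbb E|h_e^{(j)}|^r\le\varepsilon^{2N}$. By Markov's inequality and a union bound,
$$|h_e^{(j)}|\le\varepsilon^j\qquad\text{for all }e\in\mathcal E,\ j\le J,\tag{6.2}$$
except with probability $n^2J\varepsilon^{4J}\le n^{-100}$.

Put $\bar h(z)=\sum_{j\le J}z^jh^{(j)}$, $\bar h=\bar h(1)$ and $\varrho=1/(4K\varepsilon)$. Under (6.2), $|\bar h_e(z)|\le1/(2K)$ for $|z|\le\varrho$. The function $\Psi_z(\bar h(z))$ is therefore holomorphic on this disc, and its Taylor coefficients up to order $J$ vanish.

After subtracting the linear term $z\sum_e\zeta_{e,0}b_e$, this function has norm at most $Cn^2\varrho$ on the disc. Cauchy's estimate for the coefficients of order above $J$ gives, for small $\varepsilon$,
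$$\|\Psi(u^*+\bar h)\|_2\le Cn^2\varrho^{-J}\le n^{-20}.$$

**Step 2: the exact root.** Work on (6.2) and the event of Lemma 5. Note that $\max_e|\bar h_e|\le\eta/2$. For complex $\delta\perp\mathbf 1$ with $\|\delta\|_L=n^{-15}$,
$$-\mathrm{Re}\,\delta^{\mathsf H}\Psi(u^*+\bar h+\delta)\ge n^{-30}/(2K)-n^{-34}>0.$$
By Brouwer's fixed point theorem, $\Psi$ has a root inside this sphere. The root is admissible as $u'$ in Lemma 5, so it is the only root in $\mathcal U$. Hence $\|\widehat u(\omega)-u^*-\bar h\|_2\le n^{-14}$.

On the exceptional event we still have $\|\widehat u(\omega)-u^*\|_2\le Cn^2$, since both vectors lie in $\mathcal U$. The moment bounds in Step 1, where $r\ge4$, give $(\mathbb E\|\bar h\|_2^4)^{1/4}\le Cn^2$. By Cauchy–Schwarz,
$$\mathbb E\|\widehat u(\omega)-u^*-\bar h\|_2^2\le n^{-20}.\tag{6.3}$$
Since $\mathbb E\bar h=0$, the bound on the bias follows.

**Step 3: the remainder.** We may take $a\perp\mathbf 1$. Put $v=a^\top\mathcal I^\dagger a\ge\|a\|_2^2/(Kn)$. Lemma 4 with $r=2$ gives
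$$\sum_{j=2}^J(\mathbb E|a^\top h^{(j)}|^2)^{1/2}\le(v/R)^{1/2}\sum_{j=2}^J(CjR)^{j/2}\le C'(Rv)^{1/2},$$
because $CJR\le1/4$. Combined with (6.3), this shows that
$$\mathbb E|a^\top\{\widehat u(\omega)-u^*-h^{(1)}\}|^2\le CRv.\tag{6.4}$$
Since $\mathbb E_\omega h^{(1)}=\mathcal I^\dagger S$, Jensen's inequality yields (3.3).

Finally, $a^\top\mathcal I^\dagger S=\sum_eg_{e,0}\,a^\top\mathcal I^\dagger b_e$ has variance $v$, and $(a^\top\mathcal I^\dagger b_e)^2\le KRv=o(v)$. Lyapunov's theorem completes the proof. ∎

**Remark (Computation).** We have $\mathrm{Var}(\mathrm{Re}\,\omega_e)=1$. By (6.4), averaging over only $B$ draws of the weights multiplies the asymptotic variance by $1+1/B$. On the event of Step 2, $\|L^\dagger\Psi(u)\|_L\le8K\|u-\widehat u(\omega)\|_L$ for $u\in\mathcal U$. With Lemma 5, this shows that the iteration $u\mapsto u+L^\dagger\Psi(u)/(128K^3)$, projected onto $\mathcal U$ in $\|\cdot\|_L$, converges geometrically to the root.

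## 7 Discussion

For bounded scores, the MLE tolerates imbalance up to $q_n/p_n=o(np_n)$, and in general no further. In analytic models this limit belongs to the estimator, since complex weights remove it at no asymptotic cost in variance.

Some restrictions remain. Theorem 1 requires $np_n/\log n\to\infty$, and we have not optimized $B_n$. Theorem 3 requires analyticity and a known bound on score differences across edges. Its constants are conservative, and we have not studied finite-sample performance. We treat simple graphs, whereas Han, Luo and Xu (2026) also allow repeated comparisons.

## Appendix A: Proofs of Lemmas 2–3

### A.1 Proof of Lemma 2

(a) We have $L(L^\dagger\mathbf e_j-\mathbf e_j/D_j)=\varpi-\mathbf 1/n$, where $\varpi_k=w_{jk}/D_j$. The claim follows from $\|\varpi\|_2^2\le\kappa/D_j$ and $\|L^\dagger\|\le1/\lambda$.

(b) Part (a) with $w=\pi$ gives $(L[\pi]^\dagger)_{jj}\le4/L[\pi]_{jj}\le4\kappa/D_j$. Thus $|r_e|\le8\kappa(D_j^{-1}+D_k^{-1})$ for $e=(j,k)$.

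Next we bound the entries of
$$L^\dagger=\int_0^\infty\{\exp(-tL)-\mathbf 1\mathbf 1^\top/n\}\,dt$$
from below. The matrix $\exp(-tL)$ has nonnegative entries, so each entry of the integrand is at least $-\min\{1/n,\exp(-\lambda t)\}$. Hence $L^\dagger_{ij}\ge-\tau/n$ with $\tau=(1+\log n)/\lambda$.

If every $\pi_e\ge\lambda/n$, then $L'=L[w-\lambda/n]$ has nonnegative weights, and the integrand equals $\exp(-\lambda t)\{\exp(-tL')-\mathbf 1\mathbf 1^\top/n\}$. In that case we can take $\tau=1/\lambda$.

Fix $i$ and let $\phi=L^\dagger\mathbf e_i+(\tau/n)\mathbf 1$. Then $\phi\ge0$, $\sum_j\phi_j=\tau$ and $(L\phi)_j\ge-1/n$. The $i$th coordinate to be bounded satisfies
$$\Big|\sum_e\pi_er_e\phi_e\Big|\le8\kappa\sum_j\frac1{D_j}\sum_kw_{jk}(\phi_j+\phi_k)=8\kappa\sum_j\Big\{2\phi_j-\frac{(L\phi)_j}{D_j}\Big\}\le16\kappa(\tau+1/\lambda),$$
where we used $D_j\ge\lambda/2$. ∎

### A.2 Proof of Lemma 3

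Subtracting the two equations gives $\widetilde H\delta^e=\gamma_eb_e$. Hence
$$\|\delta^e\|_{L_{\mathcal G}}^2\le\gamma_e^2\,b_e^\top L_{\mathcal G}^\dagger b_e\le CT^2/\lambda.$$
Put $\phi=H^\dagger a$, so that $\|\phi\|_{L_{\mathcal G}}^2\le v$. By Taylor's formula and Cauchy–Schwarz,
$$(a^\top\delta^e-\gamma_e\phi_e)^2\le\Big\{\bar\nu\sum_{e'\in\mathcal E}|\phi_{e'}|(\delta^e_{e'})^2\Big\}^2\le\frac{C\bar\nu^2T^2}{\lambda}\sum_{e'\in\mathcal E}\phi_{e'}^2(\delta_{e'}^e)^2.$$

Let $Q<\infty$ be the least constant such that $\sum_e\check{\mathbb E}(a^\top\delta^e)^2\le Q\,a^\top L_{\mathcal G}^\dagger a$ for all $a$. Taking $a=b_{e'}$ gives $\sum_e\check{\mathbb E}(\delta_{e'}^e)^2\le4Q/\lambda$. Therefore
$$\sum_e\check{\mathbb E}(a^\top\delta^e-\gamma_e\phi_e)^2\le C(\bar\nu T/\lambda)^2Qv.$$
Since $\sum_e\check{\mathbb E}\gamma_e^2\phi_e^2\le\Gamma v$, we obtain $Q\le2\Gamma+C(\bar\nu T/\lambda)^2Q$. By (5.2), $\bar\nu T/\lambda\to0$. Thus $Q\le4\Gamma$, and both bounds follow. ∎

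## Appendix B: Proofs of Lemmas 4–5

### B.1 A bound for bridgeless diagrams

A *diagram* is a connected multigraph, possibly with loops, with a distinguished vertex $o$. We call its edges *links*. Its cycle rank is the number of links minus the number of vertices plus one.

The vertex $o$ carries a real vector $y_o$. Every other vertex $x$ receives a label $e\in\mathcal E$, and then carries a real vector $y_e$ and a complex weight $c_x(e)$. Each link contributes the inner product of the vectors at its ends. The *value* of the diagram is the product of all weights and link factors, summed over all labellings.

The following lemma adapts the argument of Mingo and Speicher (2012) so as to gain a factor $R$ for each cycle.

**Lemma 6.** *Suppose that $\sum_ey_ey_e^\top\preceq\mathrm{Id}$, $\|y_e\|_2^2\le R$ and $|c_x|\le1$. A diagram with no bridge, cycle rank $k$ and $\deg o=r$ has value of modulus at most $\|y_o\|_2^rR^{k-r/2}$.*

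*Proof.* We use induction on the number of links. Suppose first that the diagram is the union of two parts, each with a link, that share just one vertex $x$ and no link. Both parts are bridgeless, and their cycle ranks add.

If $x=o$, the value factorizes and the induction hypothesis applies. Otherwise, regard $x$ as the distinguished vertex of the part not containing $o$. For each label of $x$, this part has value of modulus at most $R^{k'}$, where $k'$ is its cycle rank. Absorb this value into $c_x$ and apply the hypothesis to the other part.

If there is no such decomposition, the diagram is either a single loop, for which the claim is immediate, or is loopless with no cut vertex. In the latter case, choose a link $ox_0$. By the $st$-numbering theorem (Lempel et al., 1967), the vertices can be ordered with $o$ first and $x_0$ last, so that every other vertex has both an earlier and a later neighbour.

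Direct the chosen link from $x_0$ to $o$, and all other links forward. Each $x\ne o$ then has $s\ge1$ incoming and $t\ge1$ outgoing links. Associate with it the operator
$$T_x=\sum_ec_x(e)\,y_e^{\otimes t}(y_e^{\otimes s})^\top.$$
Since $\sum_e(y_ey_e^\top)^{\otimes s}\preceq R^{s-1}\mathrm{Id}$, Cauchy–Schwarz gives $\|T_x\|\le R^{(\deg x-2)/2}$.

To obtain the value, start from $y_o^{\otimes(r-1)}$, apply the $T_x$ in order to the tensor factors of their incoming links, and pair the result with $y_o$. The claim follows from $\sum_{x\ne o}(\deg x-2)/2=k-r/2$. ∎

### B.2 Proof of Lemma 4

**Trees.** Put $y_e=\mathcal I^{\dagger/2}b_e$ and $y_o=\mathcal I^{\dagger/2}a$. Iterating (6.1) expresses $a^\top h^{(j)}$ as the sum of the values of ordered rooted trees, with the root linked to $o$. A vertex $x$ with $k_x$ children is of one of two types:

- *random*, with weight $\zeta_{e,k_x}$;
- *deterministic*, with $k_x\ge2$ and weight $\mu_{e,k_x}$.

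The sum runs over all trees with exactly $j$ random vertices. All leaves are random, so each tree has fewer than $2j$ vertices besides $o$. There are at most $C^j$ such trees.

**The mean.** Fix a labelled tree and expand each $\zeta_{e,k}=\omega_eg_{e,k}-\mu_{e,k}$. Let $e$ be the label of a leaf. Since $\mu_{e,0}=0$, every nonzero monomial contains $\omega_eg_{e,0}$.

If this is the only random factor with index $e$, the monomial has mean zero because $\mathbb Eg_{e,0}=0$. Otherwise $\omega_e$ appears to a power of at least two, and the mean is zero by (3.2). Thus $\mathbb Eh^{(j)}=0$.

**Moments as diagrams.** Expand $|a^\top h^{(j)}|^r$ using $r$ trees joined at $o$, half of them conjugated. There are $N$ random vertices. The moment–cumulant formula writes the expectation as a sum over partitions $\mathcal P$ of these vertices.

Singleton blocks contribute zero. By independence, a block also contributes zero unless its labels agree. We may therefore merge each block into one vertex, weighted by its joint cumulant. This produces a diagram of cycle rank $k=N-|\mathcal P|\ge N/2$, whose labels are summed without restriction.

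**Diagrams with bridges cancel.** A link becomes a bridge exactly when no block meets both the subtree below it and the complement of that subtree. Consider the bridges that have no other bridge above them. Group the diagrams according to the positions of these bridges, the number of random vertices below each, and the trees and partition that remain when the subtrees below them are deleted.

Within a group, the subtree below such a bridge ranges freely over all trees with a given number $j'$ of random vertices, and its partition ranges freely as well. Summing over these choices gives the factor $\mathbb Eb_e^\top h^{(j')}$ or its conjugate, where $e$ labels the upper end of the bridge. If the upper end is $o$, then $a$ replaces $b_e$. This factor is zero, so only bridgeless diagrams contribute.

**Counting.** We have $|\mu_{e,k}|\le K^k$ and $|\zeta_{e,k}|\le3K^k$ for $k\ge1$, while $\zeta_{e,0}$ is subgaussian. A mixed moment over a set $P$ of vertices is therefore bounded by
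$$|P|!\,C^{|P|}K^{\sum_{x\in P}k_x}.$$
The joint cumulant obeys the same bound with a larger $C$. Indeed, in its expression through moments, a partition of $P$ into parts $P_1,\dots,P_s$ has coefficient $\pm(s-1)!$, and the sum of $s!\prod_i|P_i|!$ over all partitions is $2^{|P|-1}|P|!$.

Also $\sum_xk_x\le2N$, and the vectors $K^{-1/2}y_e$ satisfy the hypotheses of Lemma 6. With $v=a^\top\mathcal I^\dagger a$, each bridgeless diagram thus contributes at most
$$C^N(v/R)^{r/2}R^k\prod_{P\in\mathcal P}|P|!.$$
The sum of $\prod_P|P|!$ over partitions into $N-k$ blocks is the Lah number
$$\binom{N-1}{k}\frac{N!}{(N-k)!}\le2^NN^k.$$
Summing over the at most $C^N$ choices of trees gives
$$\mathbb E|a^\top h^{(j)}|^r\le C^N(v/R)^{r/2}\sum_{N/2\le k<N}(NR)^k.$$
Since $NR\le1$, the lemma follows. ∎

### B.3 Proof of Lemma 5

Condition on the outcomes. Let $[\cdot]$ denote projection onto $[-M-1,M+1]$, and define for complex $t$
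$$\varphi_e(t)=-\int_0^1g'\big(X_e;[u_e^*+s\,\mathrm{Re}\,t]\big)\,ds.$$
This function takes values in $[1/K,K]$ and is $K^2$-Lipschitz.

Put $\delta=u-u'$, so that $|\delta_e|\le2M+2$. For $s\in[0,1]$, the point $u_e'+s\delta_e$ is within $2\eta$ of $[u_e^*+s\,\mathrm{Re}\,\delta_e]$. On the rectangle defining $\mathcal U$, Assumption 3 gives $|g''|\le16K^2$. The left side of the claimed inequality is therefore at least
$$(1/K-64K^2\eta)\|\delta\|_L^2+\sum_e\alpha_e\varphi_e(\delta_e)|\delta_e|^2,\qquad\alpha_e=\mathrm{Re}\,\omega_e-1.$$
The $\alpha_e$ are independent and centred, with $|\alpha_e|\le3$.

Take a Lipschitz cutoff $\varsigma$ with values in $[0,1]$ that equals one on $[2\eta,2M+2]$ and vanishes outside $[\eta,2M+3]$. Set
$$F_e(t)=\{\varphi_e(t)-\varphi_e(0)\}\,|t|^2\varsigma(|t|).$$
These functions are bounded and Lipschitz, with constants depending only on $K$ and $M$. The random sum above differs from
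$$\sum_e\alpha_e\varphi_e(0)|\delta_e|^2+\sum_e\alpha_eF_e(\delta_e)\tag{B.1}$$
by at most $6K^2\eta\|\delta\|_L^2$. Since $70K^2\eta\le1/(4K)$, it suffices to bound each sum in (B.1) by $\|\delta\|_L^2/(8K)$, uniformly in $\delta$. Lemma 1 does this for the first sum, with failure probability at most $n^{-101}$ when $c$ is small.

The second sum vanishes unless $\|\delta\|_L^2\ge\eta^2/R$. For $s=2^\ell\eta^2/R$ with $\ell\ge1$, let
$$\mathcal B_s=\{\delta\in\mathbb C^n:\mathbf 1^\top\delta=0,\ \|\delta\|_L^2\le s\}.$$
For $\delta\in\mathcal B_s$, the sum has at most $s/\eta^2$ nonzero terms.

We use the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). It states that, for any norm, the Euclidean unit ball contains a $t$-net of log-cardinality at most $C(\mathbb E\|Z\|/t)^2$, where $Z$ is standard Gaussian. Take the Euclidean structure $\|\cdot\|_L$ and the norm $\max_e|\delta_e|$. Then $\mathbb E\|Z\|\le C(R\log n)^{1/2}$, so $\mathcal B_s$ contains a $t$-net of log-cardinality at most $CsR(\log n)/t^2$.

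Passing to the net changes the sum by at most $Cts/\eta^2$. Fix the constant $t$ so that this is at most $s/(32K)$. At each net point, Hoeffding's inequality bounds the sum by $s/(32K)$, except with probability $2\exp(-c_1s)$.

For small $c$, a union bound over the net leaves failure probability $2\exp(-c_1s/2)$. Since $s\ge2^\ell\eta^2(\log n)/c$, these probabilities sum over $\ell$ to at most $n^{-101}$. Choosing $s$ with $s/2\le\|\delta\|_L^2\le s$ gives the required bound. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

Here $B_n=O(1)$, so Section 5 applies, and we use its notation. The rescaling multiplies $\beta(y_0)$ and $I(y_0)$ by positive constants. Write $\beta_0$ and $I_0$ for the resulting values.

For $e=(1,j)$, let $\mathcal R=b_e^\top\mathcal J^\dagger b_e$, which does not depend on $j$. We have $1/D_j\le\mathcal R\le2/\lambda$ and $D_j\le C(\lambda+1)$. Thus $\mathcal R\asymp1/\lambda$.

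The $\xi_e$ are bounded. When both the original and the resampled data lie in $\Omega$, Lemma 3 and the third property of $\Omega$ give, uniformly,
$$h_e-h_e^e=\{A_e\xi_e-\check A_e\check\xi_e+o(1)\}\mathcal R.$$
Expand $\psi_e$ between $h_e^e$ and $h_e$, and use the independence of $h^e$ from $(A_e,X_e)$. This gives
$$q_n^{-1}\mathbb E\{A_e\psi_e(h_e)1_\Omega\}=\mathbb E\bar\psi_e(h_e)+\mathbb E\{\xi_eg_e'(0)\}\mathcal R+o(\mathcal R).$$

By (5.8) and (5.9), $\mathbb Eh_e^2=(1+o(1))\mathcal R$. Since $|h_e|\le2\epsilon\to0$ and $g''$ is continuous,
$$\mathbb E\bar\psi_e(h_e)=-I_0m_e+\tfrac12\mathbb Eg_e''(0)\,\mathcal R+o(\mathcal R).$$

Sum over $j$ and use the first coordinate of (5.4). As $\sum_j(m_1-m_j)=nm_1$, we obtain
$$m_1=\{\beta_0/I_0+o(1)\}\mathcal R.$$
Hence $D_1^{1/2}|m_1|\asymp(nq_n)^{1/2}/(np_n)$. We know that $D_1^{1/2}(h_1-m_1)\to\mathcal N(0,1)$ and $\rho_1D_1\to1$ in probability. The uncentred statistic therefore has a standard normal limit exactly when the deterministic shift $D_1^{1/2}m_1$ tends to zero. ∎

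### C.2 Proof of Corollary 1

By Lemma 1, $\lambda_2(L_{\mathcal G})\ge np_n/2$ with probability tending to one. Condition on such a graph. Then $R\le4/(np_n)$, so Theorem 3 applies when $C$ is large. Combining (3.3) with Lemma 2(a), for $\pi=A$ and $w=KAI$, gives
$$\mathbb E\{\rho_i^{-1/2}(\widetilde u_i-u_i^*)-\rho_i^{1/2}S_i\}^2\le C/(np_n).$$
The variables $\rho_i^{1/2}S_i$ have unit variances and covariances $O\{1/(np_n)\}$. Lyapunov's theorem gives their joint limit along every sequence of such graphs, and hence unconditionally.

By convexity, $\widetilde u\in\mathcal U$. On $[-M-1,M+1]$, the function $I(y)=-\mathbb Eg'(X_y;y)$ takes values in $[1/K,K]$ and is continuous by Scheffé's lemma. Theorem 3 gives $\mathbb E(\widetilde u_e-u_e^*)^2\le CR$, so $\mathbb E|I(\widetilde u_e)-I_e|\to0$ uniformly over edges. Thus $\rho_i(\widetilde u)/\rho_i\to1$ in probability, which proves the coverage statement. ∎
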